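\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nor}{\norm{\cdot}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sT}{{\sf T}}
\newcommand{\Pe}{P_{\rm each}}
\newcommand{\Pa}{P_{\rm all}}
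\newcommand{\hbeta}{\widehat\beta}
\newcommand{\bphi}{\bar\varphi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Optimality of the $\ell_1$ and Nuclear Norms among Convex Regularizers with Application to Phase Transitions and Penalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$ norm and the nuclear norm are the default convex surrogates for sparsity and rank. Traonmilin, Gribonval and Vaiter asked whether some other convex function recovers these structures more reliably. In terms of the probability of recovery, the exact answer was known only for weighted $\ell_1$ norms and $1$-sparse vectors in $\R^3$. We show that, for every dimension, sparsity level, sample size and rotation-invariant design, the $\ell_1$ norm maximizes the worst-case probability of recovering a sparse vector {\em among all convex functions}. The same holds for the group norm and the nuclear norm on their models. The proof locates a hard signal for a given regularizer by maximizing it over the unit vectors of the model, and compares descent cones there. The argument extends to noisy data, where it shows that soft thresholding is exactly minimax among convex penalties. For simultaneous recovery of all signals from Gaussian measurements, we prove that no convex regularizer improves on the strong phase transition of these norms, and that none reduces the failure probability of $\ell_1$ minimization by more than a polynomial factor.
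\end{abstract}

\tableofcontents

\section{Introduction}
Convex regularization is the standard way to bring sparsity or low rank into an estimation problem. Three regularizers dominate the literature: the $\ell_1$ norm \citep{tibshirani1996,chen1998}, the group norm \citep{yuan2006}, and the nuclear norm \citep{recht2010}. Their performance is understood in great detail. Under Gaussian measurements, recovery of a given signal undergoes a phase transition \citep{donoho2006,donoho2009}, whose location is the statistical dimension of a descent cone \citep{chandrasekaran2012,amelunxen2014}. This theory evaluates a regularizer once it has been chosen. It does not say whether a better choice exists, and there is apparent room for one. A $k$-sparse vector in $\R^p$ is determined by $k+1$ generic measurements, whereas $\ell_1$ minimization needs about $2k\log(p/k)$ of them when $k\ll p$.

Consider measurements $y=X\beta$ with a design $X\in\R^{n\times p}$, and the program
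\begin{align}\label{eq:program}
\text{minimize}~~ f(u) \quad\text{subject to}\quad Xu=y,
\end{align}
where $f$ is a convex function chosen before the design is drawn. The function may depend on $n$, $p$ and $k$. It need not be separable, symmetric, homogeneous, or efficiently computable. {\em Which $f$ makes recovery most likely?} The question was posed by \citet{tvg2018} and developed by \citet{tgv2024}, who formalize it through the volume of descent cones. It was solved by explicit computation for $p=3$, $k=1$, and $f$ ranging over weighted $\ell_1$ norms \citep{tv2018}. \citet[Section 2.6]{tgv2024} consider such computations out of reach in general. They turn to surrogate criteria built on restricted isometry constants, for which they prove that the $\ell_1$ and nuclear norms are optimal. Those criteria compare sufficient or necessary conditions for recovery, and they do not determine its probability or its phase transition.

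Other approaches restrict the regularizer or change the criterion. \citet{oymak2015} and \citet{kliesch2019} give lower bounds for combinations of given norms. \citet{richard2014} compare, up to constants, the statistical dimensions of several norms tailored to a known sparsity level. \citet{leong2022} optimize the average value of a gauge over a data distribution. Closest to our conclusions are the asymptotic results of \citet{celentano2022} and \citet{wang2022}, which we review in Section~\ref{sec:existing}.

In this work, we compare regularizers without computing any volumes. We show that every convex function has a descent cone, at some point of the model, that contains a rotated copy of the open descent cone of the canonical norm.

\subsection{Summary of Technical Contributions}
Unless stated otherwise, the results hold for sparse vectors, row-sparse matrices and low-rank matrices, each with its canonical norm. We begin with recovery of a fixed signal:
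\begin{enumerate}
\item The canonical norm maximizes the worst-case probability of recovery among all convex functions, for all $n$, $p$, $k$ and all rotation-invariant designs (Theorem~\ref{thm:main}). This solves the non-uniform problem of \citet{tgv2024} for these models. For sparse vectors, the only maximizers of their criterion are increasing functions of the $\ell_1$ norm (Proposition~\ref{prop:unique}).
\item In the presence of noise, each convex penalty with bounded estimation error is matched in worst-case prediction error, at every confidence level, by one multiple of the canonical norm (Theorem~\ref{thm:noise}). This gives the exact minimax risk of convex denoising in every dimension (Corollary~\ref{cor:denoise}).
\end{enumerate}
We then ask for a single Gaussian design to recover all signals at once:
\begin{enumerate}\setcounter{enumi}{2}
\item No convex regularizer has a better strong phase transition than the canonical norm (Theorem~\ref{thm:strong}).
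\item For sparse vectors, in every regime, the failure probability of $\ell_1$ minimization is at most $17knp^2$ times that of any convex regularizer (Theorem~\ref{thm:poly}).
\item The $\ell_1$ norm exactly maximizes the uniform volume criterion of \citet{tgv2024} in every dimension, among all convex functions when $k=1$ and among weighted $\ell_1$ norms for every $k$ (Theorem~\ref{thm:volume}). We do not determine the exact maximizer of this last criterion among all convex functions when $k\geq2$.
\end{enumerate}
Proofs of auxiliary statements are collected in the appendices.

\paragraph{Notations.}
We write $\nor_2$ for the Euclidean (Frobenius) norm, $\Sph$ for its unit sphere, and $Z$ for a standard Gaussian vector in $\R^p$. The set of nearest points to $g$ in a closed set $\Sc$ is $\Pi(g;\Sc)$. The descent cone of a convex function is $\Dc(f,\beta)\equiv\{h:~f(\beta+th)\leq f(\beta)\text{ for some }t>0\}$. A finite sublinear function $\varphi$ is the support function of the compact convex set $C=\partial\varphi(0)$. Its subdifferential is $\partial\varphi(\beta)=\{g\in C:\ip{g}{\beta}=\varphi(\beta)\}$, and its directional derivative is $\varphi'(\beta;h)=\max_{g\in\partial\varphi(\beta)}\ip{g}{h}$. The standard basis vectors are $e_i$, and $\one$ is the vector of ones.

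\section{Motivation: The Best Convex Regularizer for a Model}\label{sec:setup}

\subsection{Three Models}
Signals are $d\times q$ matrices, identified with vectors in $\R^p$ for $p=dq$. Each model comes with magnitudes $s(\beta)\in\R^d$, sorted as $s_1(\beta)\geq\dots\geq s_d(\beta)\geq0$, a compact group $\Gc$ of isometries that preserve them, and a linear isometric embedding $\iota:\R^d\to\R^p$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Model & $s(\beta)$ & $\Gc$ & $\iota(v)$\\
\midrule
sparse ($q=1$) & absolute entries & signed permutations & $v$\\
row-sparse & $\ell_2$ norms of rows & row permutations, isometries of each row & first column $v$\\
low-rank ($d\leq q$) & singular values & left and right orthogonal multiplication & diagonal $v$\\
\bottomrule
\end{tabular}
\end{center}
For $1\leq k\leq d$, the model set and the {\em canonical norm} are
\[
\Sc_k\equiv\{\beta:~s_i(\beta)=0\text{ for }i>k\},\qquad \norm{\beta}_1\equiv\sum_{i=1}^d s_i(\beta).
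\]
Thus $\nor_1$ stands for the $\ell_1$ norm, the group norm, or the nuclear norm. Let $\mathcal N$ be the subspace of matrices that vanish on the first $k$ rows and, in the low-rank model, also on the first $k$ columns. We use four standard facts.
\begin{itemize}
\item[(M1)] Every $\beta$ equals $U\iota(s(\beta))$ for some $U\in\Gc$. Every signed permutation of $\R^d$ is induced, through $\iota$, by an element of $\Gc$.
\item[(M2)] The norm dual to $\nor_1$ is $s_1(\cdot)$.
\item[(M3)] If $\theta=U\iota(s(\theta))$ belongs to $\Pi(g;\Sc_k)$, then $U^{-1}(g-\theta)\in\mathcal N$ and $s_1(g-\theta)\leq s_k(\theta)$.
\item[(M4)] For all $\beta$ and $h$, we have $\norm{\beta+h}_1\geq\sum_i|s_i(\beta)-s_i(h)|$.
\end{itemize}
Fact (M3) says that a projection keeps $k$ of the largest magnitudes. In the low-rank model, (M3) is the Eckart--Young theorem with its equality case, and (M4) is due to \citet{mirsky1960}. In the other two models both are elementary.

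\subsection{Two Criteria}
A {\em regularizer} is a convex function $f:\R^p\to\R$. It {\em recovers} $\beta$ if $\beta$ is the unique solution of \eqref{eq:program} with $y=X\beta$, that is, if $\ker X\cap\Dc(f,\beta)=\{0\}$. Allowing the value $+\infty$ would not help: a signal with infinite value is never preferred to another feasible point, and a convex function that is finite on $\Sc_k$ is finite everywhere. For a random design, define
\[
\Pe(f)\equiv\inf_{\beta\in\Sc_k}\P(f\text{ recovers }\beta),\qquad
\Pa(f;k)\equiv\P(f\text{ recovers every }\beta\in\Sc_k).
\]
The design is {\em rotation-invariant} if $XQ$ has the law of $X$ for every orthogonal $Q$, and {\em Gaussian} if its entries are independent and standard normal. For a Gaussian design with $n=p-1$, the kernel is a uniformly random line. In that case $\Pe$ and $\Pa$ are the compliance measures $A^{NU}_\Sigma$ and $A^U_\Sigma$ of \citet[Equations (8) and (7)]{tgv2024}. For $n$ proportional to $p$, their transitions are known as the weak and the strong phase transition.

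\section{Recovery of a Fixed Signal}\label{sec:each}

\subsection{Contact Points}
Let $\Sc\subseteq\R^p$ be closed, invariant under multiplication by real scalars, and spanning. Let $\nor_\Sc$ be the atomic norm \citep{chandrasekaran2012} with unit ball $\Bc_\Sc\equiv\conv(\Sc\cap\Sph)$. It equals $1$ on $\Sc\cap\Sph$. For sparse vectors it is the $k$-support norm of \citet{argyriou2012}. Its dual norm is the length of the projection onto $\Sc$ \citep[Proposition 3.1]{jalali2019}. We need this in the form
\begin{align}\label{eq:dual}
\dist^2(g,\Sc)=\norm{g}_2^2-\Bigl(\max_{\theta\in\Sc\cap\Sph}\ip{g}{\theta}\Bigr)^2,
\end{align}
which follows by minimizing $\norm{g-t\theta}_2^2$ over $t\in\R$.

\begin{lemma}[Contact]\label{lem:contact}
Let $\varphi$ be finite and sublinear, let $\beta$ maximize $\varphi$ over $\Sc\cap\Sph$, and set $R=\varphi(\beta)$. Then $R\geq0$, and $R\beta\in\Pi(g;\Sc)$ for every $g\in\partial\varphi(\beta)$.
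\end{lemma}
\begin{proof}
Let $g\in\partial\varphi(\beta)$. Since $\ip{g}{\cdot}\leq\varphi$ with equality at $\beta$, the maximum in \eqref{eq:dual} equals $R$. It is nonnegative because $\Sc$ is symmetric. Hence $\dist^2(g,\Sc)=\norm{g}_2^2-R^2=\norm{g-R\beta}_2^2$.
\end{proof}

So all subgradients at a contact point share a projection onto the model. For $\Sc_k$, this confines them to a rotated copy of a single set. Let $\mathsf e\equiv\iota(e_1+\dots+e_k)$ and define
\[
F\equiv\{\mathsf e+w:~w\in\mathcal N,~s_1(w)\leq1\},\qquad
K\equiv\Bigl\{h:~\max_{g\in F}\ip{g}{h}<0\Bigr\}.
\]
The open convex cone $K$ contains $-\mathsf e$, so its closure is $\overline K=\{h:\max_{g\in F}\ip{g}{h}\leq0\}$. Let $\beta=U\iota(s(\beta))\in\Sc_k$. Every $g\in UF$ has $s_1(g)=1$ and $\ip{g}{\beta}=\norm{\beta}_1$. By (M2),
\begin{align}\label{eq:canonical}
UF\subseteq\partial\norm{\beta}_1,\qquad\text{and therefore}\qquad \Dc(\nor_1,\beta)\subseteq U\overline K.
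\end{align}

\begin{lemma}[Rotation]\label{lem:rotation}
For every $\theta\in\Sc_k$ there is an orthogonal map $Q$ of $\R^p$ such that $Qg\in(\norm{\theta}_2/\sqrt k)\,F$ whenever $\theta\in\Pi(g;\Sc_k)$.
\end{lemma}
\begin{proof}
Write $\theta=U\iota(s(\theta))$ and $\lambda=\norm{\theta}_2/\sqrt k$. The vectors $U^{-1}\theta$ and $\lambda\mathsf e$ lie in $\mathcal N^\perp$ and have the same length. Choose an orthogonal $Q_0$ that fixes $\mathcal N$ pointwise and sends the first to the second, and put $Q=Q_0U^{-1}$. By (M3), $Qg=\lambda\mathsf e+w$ with $w\in\mathcal N$ and $s_1(w)\leq s_k(\theta)\leq\lambda$.
\end{proof}
The map $Q$ does not in general preserve the model. It only has to preserve the law of the design.

\subsection{Optimality of the Canonical Norms}
The next lemma is a standard fact of integral geometry. A proof is given in Appendix~\ref{app:each}.
\begin{lemma}\label{lem:touch}
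Let $L$ be a uniformly random subspace of a given dimension. Almost surely, $L\cap\overline K\neq\{0\}$ implies $L\cap K\neq\emptyset$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every regularizer $f$ there are a unit vector $\beta\in\Sc_k$ and an orthogonal map $Q$ with
\begin{align}\label{eq:inclusion}
Q^\sT K\subseteq\Dc(f,\beta).
\end{align}
Consequently, for every $n$ and every rotation-invariant design,
\[
\Pe(f)\leq\P(\ker X\cap K=\emptyset)=\Pe(\nor_1).
\]
\end{theorem}
\begin{proof}
Write $\Sc=\Sc_k$, and let $\beta$ maximize $f$ over $\Sc\cap\Sph$. By convexity, $f\leq f(\beta)$ on $\Bc_\Sc$, so
\begin{align}\label{eq:general}
\Dc(\nor_\Sc,\beta)\subseteq\Dc(f,\beta).
\end{align}
The norm $\nor_\Sc$ is constant on $\Sc\cap\Sph$, so Lemma~\ref{lem:contact} applies to it at $\beta$ with $R=1$. Lemma~\ref{lem:rotation} then gives $Q\,\partial\norm{\beta}_\Sc\subseteq F/\sqrt k$. If $Qh\in K$, then
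\[
\max_{g\in\partial\norm{\beta}_\Sc}\ip{g}{h}\leq\frac1{\sqrt k}\max_{g\in F}\ip{g}{Qh}<0,
\]
and so $h\in\Dc(\nor_\Sc,\beta)$. This proves \eqref{eq:inclusion}.

Given its dimension, $\ker X$ is a uniformly random subspace. Since $0\notin K$, inclusion \eqref{eq:inclusion} yields $\Pe(f)\leq\P(\ker X\cap K=\emptyset)$ for every $f$, including $\nor_1$. In the other direction, \eqref{eq:canonical} and Lemma~\ref{lem:touch} give $\Pe(\nor_1)\geq\P(\ker X\cap\overline K=\{0\})=\P(\ker X\cap K=\emptyset)$.
\end{proof}

The hard signal depends on $f$ but not on $n$ or the design. By \eqref{eq:canonical} and \eqref{eq:inclusion}, the canonical norm is also optimal in the worst case for every monotone, rotation-invariant measure of the size of the closed descent cone, such as the statistical dimension or the Gaussian width. In particular, no convex regularizer improves on the weak phase transition of \citet{donoho2009} for all sparse signals.

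\begin{remark}
The hard signal is not isolated. Suppose that $\beta$ does not minimize $f$. Interior points of $\Dc(f,\beta)$ are then directions of strict descent, and they remain so at points close enough to $\beta$. By Fatou's lemma, $\limsup_{\beta'\to\beta}\P(f\text{ recovers }\beta')\leq\Pe(\nor_1)$. If $\beta$ does minimize $f$, then $f$ is constant on $\Bc_\Sc$, and no signal near the origin is recovered unless $X$ is injective.
\end{remark}

For the volume criterion we can describe all maximizers. The proof is given in Appendix~\ref{app:each}.
\begin{proposition}[Uniqueness]\label{prop:unique}
Consider the sparse model with $k<p$ and a Gaussian design with $n=p-1$. A regularizer satisfies $\Pe(f)=\Pe(\nor_1)$ if and only if it is a strictly increasing function of the $\ell_1$ norm.
\end{proposition}

\subsection{Examples beyond the Three Models}
\begin{example}[Sparsity in levels]
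Let $\Sc=\Sc^{(1)}_{k_1}\times\dots\times\Sc^{(m)}_{k_m}$, where each factor is one of the three models. Projection onto $\Sc$ acts on each block separately. In the proof of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:rotation} block by block to get
\[
Q\,\partial\norm{\beta}_\Sc\subseteq\lambda_1F^{(1)}\times\dots\times\lambda_mF^{(m)},\qquad \lambda_j=\norm{\beta^{(j)}}_2/\sqrt{k_j}.
\]
By \eqref{eq:canonical}, the subdifferential of $u\mapsto\sum_j\lambda_j\norm{u^{(j)}}_1$ at any point of $\Sc$ contains a rotated copy of this product. The rest of the proof is unchanged, with the product in place of $F$. Hence every regularizer is dominated in $\Pe$ by a nonnegative combination of canonical norms. \citet[Section 4]{tgv2024} optimize within this family; for $\Pe$, that restriction loses nothing.
\end{example}

\begin{example}[Homogeneous models]
Inclusion \eqref{eq:general} holds for every $\Sc$. If a group of isometries acts transitively on $\Sc\cap\Sph$, all descent cones of $\nor_\Sc$ at nonzero points of $\Sc$ are congruent, and so $\nor_\Sc$ maximizes $\Pe$. For instance, the tensor nuclear norm is the best convex regularizer for rank-one tensors.
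\end{example}

\section{Prediction Error of Penalized Least-Squares}\label{sec:noise}
Now let $y=X\beta^\star+z$, where the noise $z$ is independent of $X$ and has an arbitrary law. For a proper, lower semicontinuous, convex $f$, possibly infinite at some points, consider any measurable selection
\[
\hbeta_f\in\argmin_u~\frac12\norm{y-Xu}_2^2+f(u),\qquad h_f(\beta^\star)\equiv\hbeta_f-\beta^\star .
\]
An event that bounds $h_f$ is understood to fail when there is no minimizer. For $\lambda,r\geq0$, let
\[
\pi_\lambda(r)\equiv\P\bigl(\text{there is }\rho\in\R^n\text{ with }\norm{z-\rho}_2\leq r\text{ and }X^\sT\rho\in\lambda F\bigr).
\]

\subsection{Comparison with the Lasso}
\begin{theorem}\label{thm:noise}
For every such $f$ there are a unit vector $\beta\in\Sc_k$ and a number $\lambda\geq0$ with the following property. For every rotation-invariant design, every noise law, every $r\geq0$, and every finite random variable $M$,
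\[
\limsup_{t\to\infty}~\P\bigl(\norm{Xh_f(t\beta)}_2\leq r,~\norm{h_f(t\beta)}_2\leq M\bigr)
~\leq~\pi_\lambda(r)~\leq~
\inf_{\beta^\star\in\Sc_k}\P\bigl(\norm{Xh_{\lambda\nor_1}(\beta^\star)}_2\leq r\bigr).
\]
\end{theorem}
The condition involving $M$ only asks that the estimation error stay bounded as the signal grows. It can be dropped when $X$ is injective, by taking $M=r/\sigma_{\min}(X)$.

\begin{proof}
We start with the second inequality, which holds for all $\lambda$. Let $h=h_{\lambda\nor_1}(\beta^\star)$. Optimality gives $X^\sT(z-Xh)\in\lambda\partial\norm{\beta^\star+h}_1$. If $X^\sT\rho\in\lambda\partial\norm{\beta^\star}_1$, monotonicity of the subdifferential gives $\ip{z-Xh-\rho}{Xh}\geq0$, and so $\norm{Xh}_2\leq\norm{z-\rho}_2$. The claim follows from \eqref{eq:canonical} and rotation invariance.

For the first inequality, let $C$ be the closed convex hull of all subgradients of $f$, and let $\varphi$ be its support function. If $C$ is bounded, let $\beta$ maximize $\varphi$ over $\Sc_k\cap\Sph$ and put $\lambda=\varphi(\beta)/\sqrt k$. If $C$ is unbounded, then $\varphi(\beta)=+\infty$ for some unit $\beta\in\Sc_k$, because $\conv(\Sc_k)=\R^p$. Take this $\beta$ and $\lambda=0$.

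Fix a sequence $t\to\infty$, and suppose that the event on the left occurs for infinitely many of its terms. Along a subsequence of these terms, $h_t=h_f(t\beta)$ converges to some $h$ with $\norm{Xh}_2\leq r$. Put $\rho=z-Xh$. The subgradients $g_t=X^\sT(z-Xh_t)\in\partial f(t\beta+h_t)$ converge to $X^\sT\rho$, which therefore lies in $C$. For any $u$ and $g\in\partial f(u)$, monotonicity gives $\ip{g_t-g}{t\beta+h_t-u}\geq0$. Divide by $t$ and pass to the limit to get $\ip{X^\sT\rho}{\beta}\geq\ip{g}{\beta}$. Hence $\ip{X^\sT\rho}{\beta}=\varphi(\beta)$.

This is impossible if $C$ is unbounded. If $C$ is bounded, it says that $X^\sT\rho\in\partial\varphi(\beta)$. Lemmas~\ref{lem:contact} and \ref{lem:rotation} then give $(XQ^\sT)^\sT\rho\in\lambda F$ for a deterministic orthogonal $Q$. In both cases, the event occurs infinitely often with probability at most $\pi_\lambda(r)$. Fatou's lemma finishes the proof.
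\end{proof}

\begin{corollary}[Convex denoising]\label{cor:denoise}
With $f$ ranging over all proper, lower semicontinuous, convex functions, and $\prox_f(y)\equiv\argmin_u\frac12\norm{y-u}_2^2+f(u)$,
\[
\inf_f\sup_{\beta^\star\in\Sc_k}\E\norm{\prox_f(\beta^\star+Z)-\beta^\star}_2^2=\min_{\lambda\geq0}\E\dist^2(Z,\lambda F),
\]
and the infimum is attained by soft thresholding of the magnitudes. For sparse vectors the value is $\min_{\lambda\geq0}\{k(1+\lambda^2)+(p-k)\,\E(|Z_1|-\lambda)_+^2\}$.
\end{corollary}
\begin{proof}
Take a Haar-distributed orthogonal $X$, standard Gaussian $z$, and $M=r$. Then $\hbeta_f=\prox_f(\beta^\star+X^\sT z)$, the vector $X^\sT z$ is standard Gaussian, and $\pi_\lambda(r)=\P(\dist(Z,\lambda F)\leq r)$. Neither $\beta$ nor $\lambda$ depends on $r$. Integrating the tails in Theorem~\ref{thm:noise} and using Fatou's lemma, the worst-case risk of $f$ is at least $\E\dist^2(Z,\lambda F)$ for its own $\lambda$. For every $\lambda$, the worst-case risk of $\lambda\nor_1$ is at most that quantity.
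\end{proof}

\subsection{Existing Approaches}\label{sec:existing}
For a {\em given} penalty, the role of the distance from the noise to the subdifferential is well understood \citep{oymak2016}, and \citet{bellec2018} obtains lower bounds by letting the signal grow. The proof above uses both ideas. The value in Corollary~\ref{cor:denoise} is known as the minimax risk within the soft thresholding family \citep{djm2013,donoho2014}. What we add is the choice of signal that makes it a lower bound for every convex penalty.

\citet{wang2022} show, in proportional asymptotics, that the Lasso has the best phase transition and noise sensitivity among sorted $\ell_1$ penalties. \citet{celentano2022} prove asymptotic lower bounds for general convex penalties under Gaussian designs, with coefficients drawn independently from a prior. \citet{tan2026} study separable penalties under rotation-invariant designs. These works concern the limiting error for one signal vector, and they already show that convexity imposes barriers in that setting. Theorems~\ref{thm:main} and \ref{thm:noise} are exact at every sample size and include matrices. The next section treats simultaneous recovery, which an analysis of one signal does not reach.

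\section{Recovery of All Signals}\label{sec:all}
Throughout this section, the design is Gaussian and $1\leq n<p$. The hard signal may now depend on $X$, so a single descent cone no longer decides the outcome. We average over $\Gc$ instead.

\subsection{Tools for Averaging}
Define the margin $\mu_k(h)\equiv\sum_{i\leq k}s_i(h)-\sum_{i>k}s_i(h)$. By (M4), $\norm{\beta+h}_1\geq\norm{\beta}_1-\mu_k(h)$ for $\beta\in\Sc_k$. This gives one half of the null space property \citep[Chapter 4]{foucart2013}:
\begin{align}\label{eq:nsp}
\text{if $\nor_1$ fails on some }\beta\in\Sc_k,\text{ then }\mu_k(h)\geq0\text{ for some nonzero }h\in\ker X.
\end{align}

A constant regularizer recovers nothing, and the theorems below are trivial for it. So let $f$ be non-constant, and let $\varphi$ be the gauge of $\{u:f(u)\leq f(0)+1\}$. It is finite, nonnegative, sublinear, and not identically zero. Define the largest decrease along $h$,
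\[
\Delta_k(h)\equiv\sup_{\beta\in\Sc_k}\bigl\{\varphi(\beta)-\varphi(\beta+h)\bigr\}\leq\varphi(-h).
\]
Any Lipschitz constant of $\varphi$ is also one of $\Delta_k$. With $U$ drawn from the Haar measure on $\Gc$, set
\[
\bphi(v)\equiv\E_U\,\varphi(U\iota(v)),\qquad a\equiv\bphi(\one)/d.
\]
By (M1), $\bphi$ is a seminorm on $\R^d$ that is invariant under signed permutations. Averaging $|v|$ over permutations, and writing $v/\norm{v}_\infty$ as a convex combination of sign vectors, we get
\begin{align}\label{eq:sandwich}
a\norm{v}_1\leq\bphi(v)\leq ad\,\norm{v}_\infty.
\end{align}

\begin{lemma}\label{lem:gauge}
If $f$ recovers every $\beta\in\Sc_k$, then $\Delta_k\leq0$ on $\ker X$.
\end{lemma}

\begin{lemma}[Averaging]\label{lem:average}
If $\mu_k(h)\geq0$, then $\E_U\,\Delta_k(Uh)\geq a\,\mu_k(h)$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:all}. Since $U\ker X$ has the law of $\ker X$, they turn a failure of the canonical norm into a failure of $f$.

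\subsection{The Failure Probability in Every Regime}
\begin{theorem}\label{thm:poly}
In the sparse model, every regularizer satisfies
\[
1-\Pa(\nor_1;k)~\leq~17\,knp^2\,\bigl(1-\Pa(f;k)\bigr).
\]
\end{theorem}
\begin{proof}
We first create a positive margin. Let $\mathcal E_1$ be the set of matrices whose kernel contains some $h\neq0$ with $\mu_k(h)\geq0$ and $|h_1|=\norm{h}_\infty$. Let $\mathcal E_2$ be the set of matrices whose kernel contains some $h\neq0$ with $\mu_k(h)\geq\norm{h}_1/(2kn+1)$. By \eqref{eq:nsp} and exchangeability of the columns, $1-\Pa(\nor_1;k)\leq p\,\P(X\in\mathcal E_1)$.

Let $X'$ be $X$ with its first column divided by $1+1/n$. If $h$ witnesses $X\in\mathcal E_1$, then $h'=h+h_1e_1/n$ lies in $\ker X'$. It satisfies $\mu_k(h')\geq|h_1|/n$ and $\norm{h'}_1\leq(2k+1/n)|h_1|$. So $X'\in\mathcal E_2$. The density of $X'$ is at most $(1+1/n)^n\leq e$ times that of $X$. Hence $\P(X\in\mathcal E_1)\leq e\,\P(X\in\mathcal E_2)$.

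Next, let $W=\max_{i,\pm}\varphi(\pm e_i)>0$, so that $\Delta_k(Uh)\leq W\norm{h}_1$. The number $\bphi(\one)$ is the mean of $\varphi$ over sign vectors. Conditioning on the sign of one coordinate, and using Jensen's inequality and $\varphi\geq0$, gives $ap\geq W/2$. For $h$ witnessing $X\in\mathcal E_2$, Lemma~\ref{lem:average} now yields
\[
\P_U\bigl(\Delta_k(Uh)>0\bigr)\geq\frac{a\,\mu_k(h)}{W\norm{h}_1}\geq\frac1{2p(2kn+1)}.
\]
By Lemma~\ref{lem:gauge} and Fubini's theorem, $\P(X\in\mathcal E_2)\leq2p(2kn+1)(1-\Pa(f;k))$. Combine the three bounds and use $2e(2kn+1)\leq17kn$.
\end{proof}
In particular, the $\ell_1$ norm has the best exponential rate of failure among all convex regularizers.

\subsection{The Strong Phase Transition}
Theorem~\ref{thm:poly} leaves room for a regularizer that succeeds with constant probability where the canonical norm fails. The next theorem rules this out in the proportional regime, for all three models.

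\begin{theorem}\label{thm:strong}
For every $\varepsilon\in(0,1/2]$ there are $C,c>0$ such that the following holds. If $\varepsilon p\leq n\leq(1-\varepsilon)p$ and $k+\varepsilon d\leq k'\leq d$, then every regularizer satisfies
\[
\bigl(1-\Pa(\nor_1;k)\bigr)\cdot\Pa(f;k')\leq Ce^{-cp}.
\]
\end{theorem}
Suppose that $d\to\infty$, that $n/p$ tends to a limit in $(0,1)$, and that some convex regularizers recover all of $\Sc_{\lceil\varrho d\rceil}$ with probability $e^{-o(p)}$. Then, for each $\varrho'\in(0,\varrho)$, the canonical norm recovers all of $\Sc_{\lfloor\varrho'd\rfloor}$ with probability $1-e^{-\Omega(p)}$. This conclusion does not require knowing where the transition lies.

We use three standard estimates. Write $\omega(\Omega)=\E\sup_{h\in\Omega}\ip{Z}{h}$.
\begin{itemize}
\item[(G1)] If $\Omega\subseteq\Sph$ is closed and $\omega(\Omega)\leq\sqrt{j/8}$, a uniformly random subspace of codimension $j$ meets $\Omega$ with probability at most $e^{-j/16}$. This is the escape theorem of \citet{gordon1988} \citep[see][Theorem 9.21]{foucart2013}, together with the lower bound $\sqrt{j/2}$ on the mean length of a standard Gaussian vector in $\R^j$.
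\item[(G2)] The $n$-th singular value satisfies $\P(\sigma_n(X)\leq\sqrt p-\sqrt n-t)\leq e^{-t^2/2}$ for $t\geq0$ \citep{davidson2001}.
\item[(G3)] If $\Psi\geq0$ is $1$-Lipschitz in the Frobenius norm, then $\P(\Psi(X)=0)\,\P(\Psi(X)\geq t)\leq e^{-t^2/4}$ for $t\geq0$. This follows by multiplying the two Gaussian concentration bounds around $\E\Psi(X)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Rescale $\varphi$ so that its maximum on $\Sph$ is $1$. Lemmas~\ref{lem:gauge} and \ref{lem:average} are unaffected. Now $\varphi$, $\bphi$ and $\Delta\equiv\Delta_{k'}$ are $1$-Lipschitz, and $\Delta\leq1$ on $\Sph$.

{\em Step 1: regularizers with a small mean fail on a fixed signal.}
Suppose that $\E\varphi(Z)\leq\varepsilon\sqrt{p/8}$. The set $\partial\varphi(0)$ contains a unit vector. A projection of it onto $\Sc_{k'}$ has length at least $\sqrt{k'/d}$. Normalizing this projection gives a unit $\beta\in\Sc_{k'}$ with $\varphi(\beta)\geq\sqrt\varepsilon$. Each $g\in\partial\varphi(\beta)$ has $\norm{g}_2\geq\sqrt\varepsilon$ and $\ip{g}{Z}\leq\varphi(Z)$. So $\Omega=\{g/\norm{g}_2:g\in\partial\varphi(\beta)\}$ satisfies
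\[
\omega(\Omega)\leq\sqrt{\varepsilon p/8}\leq\sqrt{(p-n)/8}.
\]
If $f$ recovers all of $\Sc_{k'}$, then $\beta$ minimizes $\varphi$ on $\beta+\ker X$ by Lemma~\ref{lem:gauge}. The row space of $X$ then meets $\Omega$. By (G1), $\Pa(f;k')\leq e^{-\varepsilon p/16}$, and we are done. From now on, assume $\E\varphi(Z)>\varepsilon\sqrt{p/8}$.

{\em Step 2: two bounds by truncation.}
The mean of $\sum_is_i(Z)^4$ is $dq(q+2)$ in the first two models and $dq(d+q+1)$ in the third. Both are at most $3dq^2$. Put $\tau=10\sqrt q/\varepsilon$ and use (M1) to split $Z=Z'+Z''$, where $Z''$ carries the magnitudes that exceed $\tau$. Then
\[
s_1(Z')\leq\tau,\qquad \E\norm{Z''}_2\leq(3dq^2/\tau^2)^{1/2}\leq0.174\,\varepsilon\sqrt p.
\]
By invariance of $Z$ and \eqref{eq:sandwich}, $\E\varphi(Z)=\E\bphi(s(Z))\leq ad\tau+0.174\,\varepsilon\sqrt p$. Since $1/\sqrt8>0.353$, we obtain
\begin{align}\label{eq:a}
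a\sqrt d\geq\varepsilon^2/60 .
\end{align}
The same splitting and (M2) show that $\Omega_0=\{h\in\Sph:\norm{h}_1\leq\varepsilon^2\sqrt d/60\}$, if nonempty, has $\omega(\Omega_0)\leq(1/6+0.174)\,\varepsilon\sqrt p\leq\sqrt{n/8}$. Let $\mathcal E$ be the event that $\ker X$ contains a unit vector $h\notin\Omega_0$ with $\mu_k(h)\geq0$. By \eqref{eq:nsp} and (G1),
\begin{align}\label{eq:E}
1-\Pa(\nor_1;k)\leq\P(\mathcal E)+e^{-\varepsilon p/16}.
\end{align}
We may assume that $\P(\mathcal E)>0$.

{\em Step 3: averaging.}
Let $h$ witness $\mathcal E$, and let $b=\sum_{i>k}s_i(h)$. The magnitudes with $k<i\leq k'$ sum to at least $\varepsilon b$. Therefore
\[
\mu_{k'}(h)\geq\mu_k(h)+2\varepsilon b\geq\varepsilon(\mu_k(h)+2b)=\varepsilon\norm{h}_1.
\]
By Lemma~\ref{lem:average} and \eqref{eq:a}, $\E_U\Delta(Uh)\geq2\eta$ with $\eta=\varepsilon^5/7200$. As $\Delta\leq1$ on the sphere, $Uh$ belongs to the compact set $\Omega_1=\{v\in\Sph:\Delta(v)\geq\eta\}$ with probability at least $\eta$. Let $\Psi(X)=\min_{v\in\Omega_1}\norm{Xv}_2$, which is $1$-Lipschitz. Fubini's theorem gives $\P(\Psi(X)=0)\geq\eta\,\P(\mathcal E)$.

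{\em Step 4: concentration.}
If $f$ recovers all of $\Sc_{k'}$, then $\Delta\leq0$ on $\ker X$. Every point of $\Omega_1$ is then at distance at least $\eta$ from $\ker X$, so $\Psi(X)\geq\eta\,\sigma_n(X)$. Since $\sqrt p-\sqrt n\geq\varepsilon\sqrt p/2$, estimate (G2) gives
\[
\Pa(f;k')\leq\P\bigl(\Psi(X)\geq\eta\varepsilon\sqrt p/4\bigr)+e^{-\varepsilon^2p/32}.
\]
Combining this with \eqref{eq:E}, Step 3 and (G3), the product in the theorem is at most
\[
\eta^{-1}e^{-\eta^2\varepsilon^2p/64}+e^{-\varepsilon p/16}+e^{-\varepsilon^2p/32}.\qedhere
\]
\end{proof}

\subsection{The Uniform Volume Criterion}
Finally, we extend the three-dimensional optimality result of \citet{tv2018} for $A^U_\Sigma$ to all dimensions. For a nonzero $u\in\R_+^p$, let $\chi(u)$ be the fraction of $\sum_iu_i$ carried by the $k$ largest entries. Write $w\circ|Z|$ for the vector with entries $w_i|Z_i|$. The next lemma is proved in Appendix~\ref{app:all}.

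\begin{lemma}\label{lem:share}
For every nonzero $w\in\R^p_+$, the variable $\chi(w\circ|Z|)$ stochastically dominates $\chi(|Z|)$.
\end{lemma}

\begin{theorem}\label{thm:volume}
Consider the sparse model with $n=p-1$. Then $\Pa(f;k)\leq\Pa(\nor_1;k)$ if $f$ is a weighted $\ell_1$ norm, or if $k=1$ and $f$ is any regularizer.
\end{theorem}
\begin{proof}
We may take $\ker X=\R Z$. By \eqref{eq:nsp}, the $\ell_1$ norm fails only if $\chi(|Z|)\geq1/2$, and equality has probability zero. By Lemma~\ref{lem:share}, it suffices to find a nonzero $w\in\R_+^p$ such that $f$ fails whenever $\chi(w\circ|Z|)>1/2$.

If $f$ is a weighted $\ell_1$ norm, take its weights, and let $J$ index the $k$ largest entries of $w\circ|Z|$. The signal $-Z_J$ is not recovered, since $Z_{J^c}$ is feasible and has a smaller norm.

If $k=1$, take $w_i=\varphi(e_i)+\varphi(-e_i)$, and let $i$ index the largest entry of $w\circ|Z|$. Use $\beta=\mp Z_ie_i$ in the definition of $\Delta_1(\pm Z)$. Sublinearity gives
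\[
\Delta_1(Z)+\Delta_1(-Z)\geq w_i|Z_i|-\sum_{j\neq i}w_j|Z_j|>0,
\]
and $f$ fails by Lemma~\ref{lem:gauge}.
\end{proof}

\section{Discussions}

\paragraph{Regularizers that See the Design.}
It is essential that $f$ is chosen before $X$. Suppose that $X$ is injective on $\Sc_k$, which for sparse vectors takes only $2k$ generic measurements. Let $f$ be the norm with unit ball $\conv\{\theta\in\Sc_k:\norm{X\theta}_2=1\}$, and let $\beta\in\Sc_k$ have $\norm{X\beta}_2=1$. A feasible $u$ with $f(u)\leq f(\beta)$ is a convex combination of such atoms $\theta_i$. The unit vector $X\beta$ is then a convex combination of the unit vectors $X\theta_i$, which forces $X\theta_i=X\beta$ and hence $u=\beta$. So this norm recovers all of $\Sc_k$. A regularizer that beats the canonical phase transitions must therefore depend on the data or be non-convex.

\paragraph{Additional Prior Knowledge.}
Our comparisons are over the whole model $\Sc_k$. Information about signs, likely supports, or the values of the nonzero entries changes the model and can help. Knowing $k$ does not help, since $f$ may depend on it. Knowing $\norm{\beta}_2$ does not help either, since the proof of Theorem~\ref{thm:main} works on a sphere of any radius.

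\paragraph{Remaining Questions.}
We do not know whether the factor $17knp^2$ in Theorem~\ref{thm:poly} can always be replaced by $1$; Theorem~\ref{thm:volume} proves this in special cases only. For a general model $\Sc$, inclusion \eqref{eq:general} still bounds every convex regularizer by the best descent cone of $\nor_\Sc$. It would be useful to characterize the models for which this bound is attained.

\appendix

\section{Proofs: Recovery of a Fixed Signal}\label{app:each}

\begin{proof}[Proof of Lemma~\ref{lem:touch}]
We use only that $K$ is an open convex cone, and argue by induction on the dimension of $L$. Dimension zero is trivial. Write $L=L'+\R Z$, where $L'$ is uniformly random, of one lower dimension, and independent of $Z$. If $L'$ meets $K$, so does $L$. Otherwise, almost surely $L'\cap\overline K=\{0\}$. Let $P$ be the orthogonal projection onto $L'^\perp$. If $L\cap\overline K\neq\{0\}$, then one of $\pm PZ$ lies in $P\overline K$, and hence in the closure of $PK$. The set $PK$ is open and convex in $L'^\perp$, so its boundary has measure zero. Almost surely, therefore, one of $\pm PZ$ lies in $PK$, which means that $L$ meets $K$.
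\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
A strictly increasing function of $\nor_1$ has the same descent cones as $\nor_1$. Conversely, suppose that $\Pe(f)=\Pe(\nor_1)=1-2\P(Z\in K)$. This number is positive because $k<p$, so $f$ is not constant. Fix $t>f(0)$, let $\varphi$ be the gauge of $\{f\leq t\}$, and let $C=\partial\varphi(0)\neq\{0\}$. If $\beta\in\Sc_k$ and $\varphi(\beta)=1$, then $f(\beta)=t$. The cone $\{h:\varphi'(\beta;h)<0\}$ then lies in $\Dc(f,\beta)$ and is disjoint from its negative. By homogeneity,
\begin{align}\label{eq:small}
\P\bigl(\varphi'(\beta;Z)<0\bigr)\leq\P(Z\in K)\qquad\text{for all }\beta\in\Sc_k\text{ with }\varphi(\beta)>0.
\end{align}
Rescale $\varphi$ so that $\max_{g\in C}\norm{g}_\infty=1$. For $\theta\in\Sc_k$, write $H(\theta)=\{g:\theta\in\Pi(g;\Sc_k)\}$.

{\em Claim.} If $\beta\in\Sc_k$, $\varphi(\beta)>0$ and $\partial\varphi(\beta)\subseteq H(\theta)$, then $\theta$ has $k$ nonzero entries of equal modulus and $\partial\varphi(\beta)=H(\theta)$.

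Indeed, $\theta\neq0$ because $H(0)=\{0\}$. Lemma~\ref{lem:rotation} gives $Q\,\partial\varphi(\beta)\subseteq QH(\theta)\subseteq\lambda F$ with $\lambda=\norm{\theta}_2/\sqrt k$. Suppose that some $g_0\in\lambda F$ lies outside $Q\,\partial\varphi(\beta)$. Separate it strictly from that set by a vector $h$. Since $\ip{\mathsf e}{\cdot}$ is a nonzero constant on $\lambda F$, we may add a multiple of $\mathsf e$ to $h$ so that $\varphi'(\beta;Q^\sT h)<0<\ip{g_0}{h}$. These inequalities hold on an open set disjoint from $K$. As $\varphi'(\beta;Q^\sT\cdot)$ is also negative on $K$, this contradicts \eqref{eq:small}. So the three sets are equal. Since $\mathcal N\neq\{0\}$, the proof of Lemma~\ref{lem:rotation} shows that $s_k(\theta)=\lambda$. The claim follows.

For $\alpha>1$, let $g^\star$ maximize $\psi(g)=\sum_{i\leq k}s_i(g)^\alpha$ over $C$. Let $J$ index its $k$ largest absolute entries, and put $\theta=g^\star_J$ and $\beta_i=\sign(\theta_i)|\theta_i|^{\alpha-1}$. For $g\in\partial\varphi(\beta)$, H\"older's inequality gives
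\[
0<\norm{\theta}_\alpha^\alpha=\ip{g^\star}{\beta}\leq\ip{g}{\beta}\leq\norm{g_J}_\alpha\norm{\theta}_\alpha^{\alpha-1}\leq\psi(g)^{1/\alpha}\norm{\theta}_\alpha^{\alpha-1}\leq\norm{\theta}_\alpha^\alpha .
\]
Equality throughout forces $g_J=\theta$, and forces $J$ to index $k$ largest absolute entries of $g$. That is, $g\in H(\theta)$. By the claim, the entries of $\theta$ on $J$ have a common modulus $\lambda_\alpha\leq1$, and $C$ contains $\lambda_\alpha$ times a sign vector. Moreover, $k\lambda_\alpha^\alpha=\psi(g^\star)\geq1$. Letting $\alpha\to\infty$, we find that $C$ contains a sign vector.

Let $\xi\in C$ be any sign vector and let $|J|=k$. Since $C\subseteq[-1,1]^p$, we have $\varphi(\xi_J)=k$ and $\partial\varphi(\xi_J)\subseteq H(\xi_J)$. By the claim, $C$ contains every sign vector that agrees with $\xi$ on $J$. As $k<p$, any single sign can be flipped in this way. Hence $C=[-1,1]^p$.

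So each set $\{f\leq t\}$ with $t>f(0)$ is a centered $\ell_1$ ball, and so is their intersection $\{f\leq f(0)\}$. If the latter had positive radius, $f$ would attain its maximum over it at an interior point. Then $f$ would be constant near the origin and $\Pe(f)=0$. Thus $f$ depends only on the $\ell_1$ norm and has a unique minimum at $0$. By convexity, the dependence is strictly increasing.
\end{proof}

\section{Proofs: Recovery of All Signals}\label{app:all}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
Suppose that $\varphi(\beta+h)<\varphi(\beta)$ for some $\beta\in\Sc_k$ and $h\in\ker X$. Then $h\neq0$ and $\varphi(\beta)>0$. Scale both vectors so that $\varphi(\beta)=1$. Now $\beta$ lies on the boundary of $\{f\leq f(0)+1\}$, and $\beta+h$ lies in this set. By continuity, $f(\beta)=f(0)+1\geq f(\beta+h)$, so $\beta$ is not recovered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
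By (M1) and invariance of the Haar measure, assume $h=\iota(u)$ with $u=s(h)$. Fix $t>u_1$ and let $v=(-t,\dots,-t,u_{k+1},\dots,u_d)$. Then $\iota(v-u)\in\Sc_k$, and so
\[
\E_U\Delta_k(Uh)\geq\bphi(v-u)-\bphi(v).
\]
Choose $g\in\partial\bphi(v)$. Permutations of the first $k$ coordinates fix $v$. After averaging over them, we may assume $g_1=\dots=g_k=-\gamma$. For every signed permutation $\Gamma$, the identity $\bphi(\Gamma v)=\bphi(v)$ gives $\ip{g}{\Gamma v}\leq\ip{g}{v}$. Flipping the first sign shows that $\gamma\geq0$. For $j>k$, exchanging coordinates $1$ and $j$ with suitable signs shows that
\[
\gamma u_j+|g_j|t\leq\gamma t+|g_j|u_j .
\]
Since $t>u_j$, we get $|g_j|\leq\gamma$. By \eqref{eq:sandwich}, $\gamma\norm{v}_1\geq\ip{g}{v}=\bphi(v)\geq a\norm{v}_1$, so $\gamma\geq a$. Finally,
\[
\bphi(v-u)-\bphi(v)\geq-\ip{g}{u}\geq\gamma\Bigl(\sum_{i\leq k}u_i-\sum_{j>k}u_j\Bigr)\geq a\,\mu_k(h).\qedhere
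\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
The statement is of the same type as the unbiasedness of tests for equality of variances \citep{cohen1971}, and we prove it directly. It suffices to show that $\E\psi(\chi(w\circ|Z|))\geq\E\psi(\chi(|Z|))$ for every nondecreasing $\psi\in C^1[0,1]$. By dominated convergence, we may assume that all weights are positive. Put $\ell_i=\log w_i$ and $u_i(t)=e^{t\ell_i}|Z_i|$ for $t\in[0,1]$. Let $J$ index the $k$ largest entries of $u=u(t)$. Almost surely, $t\mapsto\chi(u(t))$ is Lipschitz, and for almost every $t$ its derivative is
\[
\sum_{i\in J,\;j\notin J}(\ell_i-\ell_j)\frac{u_iu_j}{\norm{u}_1^2}.
\]
This is bounded in modulus by $\max_{i,j}|\ell_i-\ell_j|$. Hence, for almost every $t$,
\[
\frac{d}{dt}\E\psi(\chi(u))=\sum_{(i,j):\,\ell_i>\ell_j}(\ell_i-\ell_j)\,\E\Bigl[\psi'(\chi(u))\frac{u_iu_j}{\norm{u}_1^2}\bigl(1_{\{i\in J,\,j\notin J\}}-1_{\{j\in J,\,i\notin J\}}\bigr)\Bigr].
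\]
Exchanging $u_i$ and $u_j$ swaps the two indicators and preserves the nonnegative factor in front of them. The density of $u$ is proportional to $\exp(-\frac12\sum_me^{-2t\ell_m}u_m^2)$. When $\ell_i>\ell_j$ and $u_i>u_j$, the exchange does not increase this density. So every expectation in the sum is nonnegative. Integrating over $t\in[0,1]$ finishes the proof.
\end{proof}

\end{document}
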